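# Many-body quantum chaos: The spectral form factor of the random phase model to all orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central problem of quantum chaos is to derive random-matrix spectral correlations for interacting systems without a classical limit. Kos, Ljubotina and Prosen studied $\ell$ kicked Ising spins under the assumption of independent uniform phases, the random phase model. They obtained the spectral form factor $K(t)$ to second order in $t/N$, $N=2^\ell$, by a formal expansion, and conjectured that all orders agree with random matrix theory. We prove the resummed formula for this model at individual times, without averaging over $t$. For every fixed field $h\notin\frac\pi2\mathbb Z$ there is a small explicit $\kappa>0$ such that $K(t)$ equals the form factor of the orthogonal ensemble plus $2t[(1+\cos^t2h)^\ell-1]$, with error $O(N^{-\kappa/20}\min(t,N))$. This holds from a constant time $t_0(h)$ up to $N^{1+\kappa}$, except within distance $N^{1-\kappa}$ of the positive multiples of $N$. The range includes the Thouless crossover, the ramp and the plateau.

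## I. Introduction

The quantum chaos conjecture [1] asserts that chaotic systems have the spectral fluctuations of random matrix theory (RMT). For single-particle systems, periodic orbit theory explains the first order of the form factor [2], the second order [3], and eventually the whole series [4].

Spin chains have no periodic orbits. Kos, Ljubotina and Prosen [5] replaced them by paths through spin configurations and introduced the random phase model (RPM). Cyclic and anticyclic pairings of paths give $K(t)\simeq2t(1+\cos^t2h)^\ell$, and the next diagrams give $-2t^2/N$. The sum over all $t!$ pairings is controlled there only at fixed $t$, and agreement with RMT to all orders was left as a conjecture. The approach was extended to fermions [6] and, again to two orders, to all Dyson classes [7]. Exact ramps are known at fixed time for dual-unitary circuits [8] and at infinite local dimension [9]. A fixed unitary matrix multiplied by random phases also arises for quantum graphs, where RMT behaviour was conjectured by Tanner and derived by nonrigorous field theory [10].

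On the mathematical side, the form factor of Wigner matrices has been computed up to an intermediate time [11], and mesoscopic variances have been computed for some random quantum graphs [12]. There has also been major progress on local statistics [13], including models with diagonal disorder [14,15]. Local statistics, however, determine $K$ only after averaging over a time window proportional to $N$. A modulation of the pair correlation function of relative size $1/N$, spread over the whole spectrum, is invisible locally. It can still change $K$ at one time by order $N$.

Here we determine $K(t)$ for the RPM at individual times. Two mechanisms make this possible. Well below the Heisenberg time, we mark a few steps of each path and resum the rest, so that all pairings can be bounded. On the Heisenberg scale, the integrality of the powers of the phases gives a spectral gap, and this gap removes the contribution of distant levels.

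Several tools are adapted from earlier work. Resolvent flows go back to [16]. Closing such a flow for diagonal disorder, with the matrix of squared resolvent entries and the fourth moments of rows, follows the strategy of OpenAI as explained and developed by Yang and Yin [15]. The classification of permutations by peaks and ladders is in the spirit of [17]. Coupling eigenvalue diffusions through a common noise comes from [18].

### A. The random phase model and the main result

Let $N=2^\ell$ and

$$U=VW,\qquad V=\begin{pmatrix}\cos h&i\sin h\\ i\sin h&\cos h\end{pmatrix}^{\otimes\ell},\qquad W=\operatorname{diag}(w_1,\dots,w_N).$$

The phases $w_a=e^{i\theta_a}$ are independent and uniform. For integer $t\ge1$ put $p_t=\operatorname{tr}U^t$ and $K(t)=\mathbb E|p_t|^2$. The RMT prediction is

$$K_{\rm OE}(t)=\begin{cases}2t-t\ln(1+2t/N),&t\le N,\\[2pt] 2N-t\ln\dfrac{2t+N}{2t-N},&t\ge N.\end{cases}$$

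Fix $h\notin\frac\pi2\mathbb Z$ and set

$$\lambda=\cos2h,\qquad \gamma=\min\{\tfrac14,\,1-\log_2(1+|\lambda|)\},\qquad \kappa=\gamma/2000 .$$

**Theorem.** *There are constants $t_0,C$, depending only on $h$, such that for all large $\ell$*

$$\Big|K(t)-K_{\rm OE}(t)-2t\big[(1+\lambda^t)^\ell-1\big]\Big|\le CN^{-\kappa/20}\min(t,N)\tag{1}$$

*for every integer $t\in[t_0,N^{1+\kappa}]$ with $|t-jN|\ge N^{1-\kappa}$ for all integers $j\ge1$.*

In particular, for each fixed $\tau\in(0,1)$,

$$K(\lfloor\tau N\rfloor)/N\to2\tau-\tau\ln(1+2\tau),$$

which is the conjecture of [5] with all orders summed. For $n\ge2$, the $n$th term of the series exceeds the error in (1) once $t/N\gg N^{-\kappa/(20(n-1))}$.

We use two properties of $V$ besides its symmetry. The stochastic matrix $P_{ab}=|V_{ab}|^2$ has entries at most $\varepsilon:=N^{-\gamma}$. Its eigenvalues are $\lambda^j$ with multiplicity $\binom\ell j$, so $\operatorname{tr}P^t=(1+\lambda^t)^\ell$.

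A quantity is *negligible* if it is $O(N^{-D})$ for every $D$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Constants may depend on $h$ and on fixed auxiliary exponents.

## II. Ladder expansion of the spectral form factor

For $|z|,|\zeta|<1$ define the symmetric matrices

$$S(z)=V(1-zWV)^{-1},\qquad \Theta(\zeta)=P(1-\zeta P)^{-1}.$$

Write $S=S(z)$, $S'=S(z')$, and let $\circ$ denote the entrywise product. The relation $V^{-1}S=1+zWS$ gives the Ward identity

$$(1-z\bar z')\,S'^*S=1+zWS+(z'WS')^*.\tag{2}$$

Put $\eta=1-|z|^2$ and $\delta=\ell^8(\varepsilon+1/(N\eta))^{1/2}$. Always $\|S\|\le2/\eta$. The next lemma is proved in Appendix A.

**Lemma 1.** *Fix $\nu>0$. Outside an event of probability $e^{-\ell^3}$, for all $|z|=|z'|$ with $\eta\ge N^{\nu-1}$,*

$$\max_{a,b}|S_{ab}|\le\delta,\qquad\|S\circ\bar S'-\Theta(z\bar z')\|\le\frac{\ell^8\delta}\eta,\qquad\|S\circ S'\|\le1+\frac{\ell^8\delta}\eta .\tag{3}$$

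**Proposition 1.** *For $t_0\le t\le N^{1-\kappa}$ we have $|K(t)-2t\operatorname{tr}P^t|\le tN^{-\kappa/20}$.*

Since $K_{\rm OE}(t)=2t+O(tN^{-\kappa})$ in this range, Proposition 1 gives (1) there.

*Proof.* **Marking $k$ steps.** Let $\partial_a=\partial/\partial w_a$, and define

$$K_k(t)=\frac{(t-k)!}{t!}\sum_{a_1,\dots,a_k}\mathbb E|\partial_{a_1}\cdots\partial_{a_k}p_t|^2 .$$

We take $k\in\{k_*-1,k_*\}$, where $k_*=\min(t-1,\lfloor\ell^{3/2}\rfloor)$.

The first derivative of $-\log\det(1-VW)=\sum_tp_t/t$ is $S_{aa}$, and $\partial_aS=Se_ae_a^TS$. Its $k$th derivative is therefore a sum over cyclic orders. Monomials of different degrees are orthogonal, so

$$K_k(t)=\frac t{\binom{t-1}{k-1}}\,[\zeta^{t-k}]\sum_c\mathbb E\,\Gamma_c,\qquad
\Gamma_c=\sum_{a_1,\dots,a_k}\prod_{j=1}^kS_{a_ja_{j+1}}\,\overline{S'_{a_ja_{c(j)}}}.\tag{4}$$

Here $\zeta=z\bar z'$, $a_{k+1}=a_1$, and $c$ runs over the $k$-cycles.

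The two *ladders* $c(j)=j\pm1$ each give $\operatorname{tr}(S\circ\bar S')^k$. Replacing $S\circ\bar S'$ by $\Theta$ in these two terms yields exactly $2t\operatorname{tr}P^t$.

Extract the coefficient on the circle $|z|^2=|z'|^2=1-\eta$ with $\eta=k/t$. Stirling's formula gives $\binom tk\eta^k(1-\eta)^{t-k}\ge1/(C\sqrt k)$. Hence

$$|K_k(t)-2t\operatorname{tr}P^t|\le\frac{Ct\sqrt k}\eta\int\mathbb E\Big|\eta^k\Big(\sum_c\Gamma_c-2\operatorname{tr}\Theta^k\Big)\Big|\,d\arg\zeta .\tag{5}$$

The integrand is always at most $e^{C\ell^{5/2}}$, so we may assume (3).

Set $\beta=N^{-\kappa/3}$, $g=\sqrt\eta\,S$, $g'=\sqrt\eta\,\bar S'$ and $\mathcal R=g\circ g'$. By (2) and (3), the rows of $g$ and $g'$ have squared norm at most $1+2\delta$. Moreover,

$$\|g\|\max|g_{ab}|\le\beta,\qquad\|g'\|\max|g'_{ab}|\le\beta,\qquad\|\mathcal R-\eta\Theta\|\le\beta .$$

**Each peak gains a factor $\beta$.** Call $j$, with $1<j<k$, a *peak* if both of its neighbours $j',j''$ in the cycle $c$ are smaller than $j$. Two peaks are never neighbours in $c$. Choose a set $J$ containing at least half of the peaks and no two consecutive integers.

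For $j\in J$ write
$$g'_{a_{j'}a_j}g'_{a_ja_{j''}}=M_j\,u_j(a_j),$$
where $M_j\ge0$ and the unit vector $u_j$ depend only on $a_{j'},a_{j''}$. Summing over $a_j$ produces the kernel $(g\operatorname{diag}(u_j)g)_{a_{j-1}a_{j+1}}$. Its rows have norm at most $\beta$, whatever the values of $a_{j'},a_{j''}$.

Apply Cauchy–Schwarz in the remaining variables. The squares of the $M_j$ and of the remaining entries of $g'$ sum to $\sum_a\prod|g'|^2\le2N$. In the other factor, bound the closing edge $|g_{a_ka_1}|^2$ by $1$ and sum in the order $a_k,a_{k-1},\dots$. This gives at most $2N\beta^{2|J|}$.

We may also exchange the two cycles, numbering the vertices along $c$ starting from vertex $1$. Let $p$ be the larger of the two peak counts. Then

$$|\eta^k\Gamma_c|\le2N\beta^{p/2}.\tag{6}$$

**Few peaks force a long ladder.** List the cycle $c$ as $\sigma(1)=1,\sigma(2),\dots,\sigma(k)$. Each of the sequences $\sigma$ and $\sigma^{-1}$ splits into at most $2(p+1)$ monotone runs.

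Let $I$ be a run of $\sigma$ and $I'$ a run of $\sigma^{-1}$. Both $I\cap\sigma^{-1}(I')$ and its image $\sigma(I)\cap I'$ are intervals, so $\sigma$ acts between them as a shift or a reflection. Thus $\sigma$ consists of at most $B=4(p+1)^2$ such blocks.

The number of cycles with a given $p\ge1$ is therefore at most

$$\min\{(2k^2)^B,\,k!\}\le e^{Cp\sqrt k\ln k}=N^{o(p)} .$$

By (6), the cycles with $p\ge p_0$ contribute at most $N^{-2}$ in total if the constant $p_0$ is large enough.

There remain $k^{O(1)}$ cycles. Each shares a stretch of $m\ge k/C$ consecutive edges with the natural cycle. Summing over the interior of this stretch gives $\eta^k\Gamma_c=\operatorname{tr}(\mathcal R^mH)$. Here $H_{xy}$ is the sum over the two remaining paths, which join the same endpoints through the same vertices.

If $c$ is not a ladder, the second path is not monotone in the order of the first, so it has a peak. The preceding argument, with the initial vertex fixed, gives $\sum_y|H_{xy}|\le2\beta$. Plain Cauchy–Schwarz gives $\sum_x|H_{xy}|\le2$. Thus $\|H\|\le2\sqrt\beta$. In terms of Schatten norms,

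$$|\eta^k\Gamma_c|\le2\sqrt\beta\,\|\mathcal R\|_m^m .\tag{7}$$

The singular values of $\eta\Theta$ are $\eta|\mu|/|1-\zeta\mu|\le|\mu|$, where $\mu$ runs over the eigenvalues of $P$. Separating the cases $|\mu|\ge\sqrt\beta$ and $|\mu|<\sqrt\beta$, we obtain

$$\|\mathcal R\|_m^m\le\sum_\mu(|\mu|+\beta)^m\le2(1+|\lambda|^m)^\ell+N(2\sqrt\beta)^m\le\beta^{-1/4}.$$

The last step holds when $m$ exceeds a constant, which $t\ge t_0$ ensures. The same bound and Hölder's inequality give $|\operatorname{tr}\mathcal R^k-\operatorname{tr}(\eta\Theta)^k|\le k\beta^{3/4}$. The integrand of (5) is therefore at most $\ell^C\beta^{1/4}$.

If $t\le\ell^2$, this suffices because $1/\eta\le C\sqrt\ell$. If $t>\ell^2$, we use it only on the arc $|1-\zeta|\le2\eta$, which has length $O(\eta)$. Off this arc, all singular values of $\mathcal R$ and $\eta\Theta$ are at most $\max(\frac12,|\lambda|)+\beta$. Since $m\ge\ell^{3/2}/C$, the ladders and the terms (7) are negligible there. In both cases

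$$|K_k(t)-2t\operatorname{tr}P^t|\le t\,\ell^C\beta^{1/4}.\tag{8}$$

**Repeated configurations.** Write $p_t=\sum_{\mathbf n}c_{\mathbf n}\prod_aw_a^{n_a}$, so that $K=\sum|c_{\mathbf n}|^2$. Given $\mathbf n$, place $n_a$ tokens at site $a$. For a set $T$ containing $\alpha_a$ of the tokens at each site $a$, put

$$\varpi(T)=\prod_a\frac{n_a!}{(n_a-\alpha_a)!}\ge1 .$$

Let $\omega_k(\mathbf n)$ be the mean of $\varpi(T)$ over all $k$-element sets $T$. Differentiating monomials gives $K_k=\sum|c_{\mathbf n}|^2\omega_k(\mathbf n)$.

Call a site *split* if it has tokens both inside and outside $T$, and call $T$ split if it has such a site. Let $s_k$ be the mean of $\varpi(T)\mathbf 1_{T\text{ split}}$. Removing a token never increases $\varpi$, and removing one at a split site at least halves it. Hence $\omega_k-\omega_{k-1}\ge s_k/(2k)$.

Suppose $T$ is not split and $\varpi(T)>1$. Then $T$ contains all tokens of some multiply occupied site. Exchange one of them for a token outside $T$, which exists since $k<t$. The new set is split and its weight is no smaller. It has at most two split sites, so it arises from at most $2k$ sets $T$. It follows that

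$$0\le\omega_k-1\le(2k+1)s_k\le6k^2(\omega_k-\omega_{k-1}).$$

Summing over $\mathbf n$ gives $0\le K_k-K\le6k^2(K_k-K_{k-1})$. Applying (8) to $k_*$ and $k_*-1$ proves the proposition. ∎

## III. The Heisenberg scale: only nearby levels contribute

The matrix $\hat U=W^{1/2}VW^{1/2}$ is symmetric and conjugate to $U$. It therefore has real orthonormal eigenvectors $\psi_j$, with eigenvalues $e^{i\varphi_j}$. Put

$$G(z)=\frac{z\hat U}{1-z\hat U}=zW^{1/2}SW^{1/2},\qquad Q(z)=1+G+\bar G .$$

The eigenvalues of $Q$ are $\eta/|1-ze^{i\varphi_j}|^2$, and (3) gives $Q_{aa}\le2$. Thus, on the event of Lemma 1, for every arc $I$ and site $a$,

$$\sum_{\varphi_j\in I}\psi_j(a)^2\le C(|I|+N^{\nu-1}).\tag{9}$$

We need two further inputs. Their proofs are in Appendixes A–C.

**Lemma 2.** *Fix $\nu>0$. The following hold w.o.p.*

*(a) Every arc $I$ with $|I|\le N^{\gamma-1}$ contains $N|I|/2\pi+O(N^\nu)$ eigenphases.*

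*(b) For every real orthonormal eigenbasis and all $i,j,k,l$,*
$$\Big|N\sum_a\psi_i(a)\psi_j(a)\psi_k(a)\psi_l(a)-\delta_{ij}\delta_{kl}-\delta_{ik}\delta_{jl}-\delta_{il}\delta_{jk}\Big|\le N^{-\gamma/2}.$$

**Proposition 2.** *Let $b=\gamma/40$ and $x_j=N\varphi_j/2\pi\in\mathbb R/N\mathbb Z$. Let $f$ be supported in $[-N^b,N^b]$, with $|f|\le1$ and Lipschitz constant at most $N^b$. Then the expectations of $\sum_{i,j}f(x_i-x_j)$ in the RPM and in the circular orthogonal ensemble (COE) differ by at most $N^{1-b}$.*

Now let $d=N^{1-\kappa}$, and suppose $0<t\le N^{1+\kappa}$ and $\operatorname{dist}(t,N\mathbb Z)\ge d$. Fix a smooth even function $0\le\phi\le1$, equal to $1$ on $[-\frac14,\frac14]$ and supported in $[-\frac12,\frac12]$. Define

$$g(U)=\sum_s\phi\Big(\frac{s-t}d\Big)p_s,\qquad
\mathcal C(\vartheta)=\mathbb E\,g(e^{i\vartheta}U)\overline{g(U)}=\sum_s\phi\Big(\frac{s-t}d\Big)^2K(s)e^{is\vartheta}.$$

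**Proposition 3.** *$\mathcal C(\vartheta)$ is negligible, uniformly in $t$ and in $\vartheta_0\le|\vartheta|\le\pi$, where $\vartheta_0=N^{50\kappa-1}$.*

*Proof.* **A spectral gap.** Let

$$D_a=\partial_{\theta_a}-\frac1N\sum_{a'}\partial_{\theta_{a'}},\qquad\mathcal A=-\sum_aD_a^2 .$$

On a monomial $\prod w_a^{n_a}$ of degree $s$, the operator $\mathcal A$ has eigenvalue

$$\sum_a(n_a-s/N)^2\ge\tfrac12\operatorname{dist}(s,N\mathbb Z),\tag{10}$$

because the $n_a$ are integers. So $\mathcal A\ge d/4$ on all monomials of $g$.

Fix a large integer $k$, and insert the identity $1=\int_0^\infty\sigma^{k-1}\mathcal A^ke^{-\sigma\mathcal A}\,d\sigma/(k-1)!$ into $\mathcal C$. By the gap, the range $\sigma>\sigma_0:=N^{2\kappa-1}$ is negligible. Integration by parts then gives

$$|\mathcal C(\vartheta)|\le\sigma_0^k\sup_{\sigma\le\sigma_0}\mathbb E\Big|\sum_{a_1,\dots,a_k}D_{a_1}\cdots D_{a_k}g(e^{i\vartheta}U')\;\overline{D_{a_1}\cdots D_{a_k}g(U)}\Big|+\text{negligible}.\tag{11}$$

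Here $U'=Ue^{iX}$, with $X=\sqrt{2\sigma}\sum_a\xi_aA_a$, $A_a=e_ae_a^T-1/N$, and independent standard Gaussians $\xi_a$. The pair $(U,U')$ is exchangeable. The matrices in (11) have resolvents bounded by powers of $N$, so events of negligible probability may be discarded. We take $\nu=\kappa/2$ in (9).

**Overlaps.** Let $\psi'_j$ and $\varphi'_j$ be the real eigenvectors and the eigenphases of $e^{iX/2}\hat Ue^{iX/2}$. Put $O_{ij}=\psi_i^T\psi'_j$ and $\mu=N^{3\kappa-1}$. For an angle $\varphi$ define the positive matrix $\Xi=\mu+|e^{-i\varphi}\hat U-1|$. By (9), $(\Xi^{-1})_{aa}\le C\ell$, and so

$$\sum_a(\Xi^{-1/2}A_a\Xi^{-1/2})^2\le C\ell/\mu .$$

For Hermitian $N\times N$ matrices $B_a$, one has $\|\sum\xi_aB_a\|\le\ell\,\|\sum B_a^2\|^{1/2}$ w.o.p. [19]. Apply this on a grid of $N$ angles. W.o.p. we get $\|X\|^2\le\mu$ and $\|\Xi^{-1/2}X\Xi^{-1/2}\|\le\frac12$ for all $\varphi$.

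Take $\varphi=\varphi'_j$. The eigenvalue equation reads

$$(e^{-i\varphi}\hat U-1)\psi'_j=-\tfrac i2(e^{-i\varphi}\hat U+1)X\psi'_j+O(\|X\|^2).$$

Multiplying by $\Xi^{-1/2}$ gives $\|\Xi^{1/2}\psi_j'\|\le\frac12\|\Xi^{1/2}\psi_j'\|+C\sqrt\mu$. Since $\operatorname{tr}\Xi^{-1}\le CN\ell$, it follows that

$$O_{ij}^2\le\frac{C\mu}{|e^{i\varphi_i}-e^{i\varphi_j'}|},\qquad\sum_i|O_{ij}|\le N^{2\kappa},\qquad\sum_j|O_{ij}|\le N^{2\kappa}.\tag{12}$$

The last bound follows from the second by exchangeability.

Expand the $\psi'$ in the basis $\psi$ and use Lemma 2(b). This gives

$$\mathcal V_{ij,i'j'}:=N\sum_a(\psi_i^TA_a\psi_j)(\psi_{i'}'^TA_a\psi'_{j'})=O_{ii'}O_{jj'}+O_{ij'}O_{ji'}+O(N^{4\kappa-\gamma/2}).\tag{13}$$

In particular $|\mathcal V|\le3$.

**Summation.** With $r=1-N^{-1-\kappa}$,

$$g(U)=\int\check\phi(\alpha)\log\det(1-re^{i\alpha}U)\frac{d\alpha}{2\pi},\qquad\check\phi(\alpha)=-\sum_ssr^{-s}\phi\Big(\frac{s-t}d\Big)e^{-is\alpha}.$$

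The kernel $\check\phi$ is $O(N^2)$. Summation by parts shows that it is negligible for $|\alpha|>N^{2\kappa-1}$. We may therefore replace the two functions in (11) by log-determinants at points $z,z'$ of modulus $r$ whose arguments differ by at least $\vartheta_0/2$. This costs a factor $CN^4$.

We have $1-z\hat Ue^{iX}=(1-z\hat U)(1-G(e^{iX}-1))$ for diagonal $X$. So a $k$th derivative of the log-determinant is a bounded linear combination of traces. In each trace the matrices $A_{a_1},\dots,A_{a_k}$ occur in some order, separated by factors $1$ or $G$.

The eigenvalues of these factors are at most $2Nq_i$, where $q_i=1/(N|1-ze^{i\varphi_i}|)$. Define $q'_j$ in the same way from $z'$ and $\varphi_j'$. By (9), each family of weights has total mass at most $N^{2\kappa}$.

For every pair $i,j$, either $|e^{i\varphi_i}-e^{i\varphi_j'}|\ge\vartheta_0/C$, or one of $q_i,q_j'$ is at most $C/(N\vartheta_0)$. Thus (12) gives $\sum q_iq_j'|O_{ij}|\le N^{-19\kappa}$. By (13),

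$$\sum q_iq_jq'_{i'}q'_{j'}|\mathcal V_{ij,i'j'}|\le N^{8\kappa}\,N^{-45\kappa}.$$

Expand both traces in their eigenbases. There are $2k$ indices, and the sums over $a_1,\dots,a_k$ produce $k$ factors $\mathcal V/N$. Each factor shares indices with at most four others. Hence at least $k/5$ of them have disjoint indices, and each of these gains $N^{-45\kappa}$. We conclude that

$$|\mathcal C(\vartheta)|\le C_kN^4\,\sigma_0^k\,N^{2k}N^{-k}\,N^{4k\kappa}N^{-9k\kappa}+\text{negligible}=C_kN^{4-3k\kappa}+\text{negligible}.$$

Since $k$ is arbitrary, the proposition follows. ∎

*Proof of the Theorem.* By Proposition 1, only the times considered in Proposition 3 remain. For these, $2t[(1+\lambda^t)^\ell-1]$ is negligible.

Let $\chi(\vartheta)=\phi(\vartheta/4\vartheta_0)$. Its Fourier coefficients satisfy $\sum_j\hat\chi(j)=1$ and $\sum_j|j\hat\chi(j)|\le C/\vartheta_0$, and their tail $|j|\ge d/4$ is negligible. Up to negligible errors, Proposition 3 gives

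$$K(t)=\int\mathcal C(\vartheta)\chi(\vartheta)e^{-it\vartheta}\frac{d\vartheta}{2\pi}
=\sum_{s\in\mathbb Z}\hat\chi(t-s)\,\mathbb E|p_s|^2
=\mathbb E\sum_{i,j}\chi(\varphi_i-\varphi_j)\cos\big(t(\varphi_i-\varphi_j)\big).$$

So $K(t)$ agrees with its own moving average. Since $b=50\kappa$, Proposition 2 replaces the last expectation by its COE value, with error $N^{1-50\kappa}$.

For the COE and $s\ge1$, with $n=\min(s,N)$, one has [20]

$$\mathbb E|p_s|^2=2n-\sum_{j=1}^n\frac s{j+\frac{N-1}2+(s-N)_+}=K_{\rm OE}(s)+O(1).$$

The function $K_{\rm OE}$ is Lipschitz, so its moving average is $K_{\rm OE}(t)+O(1/\vartheta_0)$. Hence $K(t)=K_{\rm OE}(t)+O(N^{1-50\kappa})$. As $t\ge N^{1-\kappa}$, this implies (1). ∎

## IV. Conclusion

For the random phase model, the non-universal factor $(1+\lambda^t)^\ell$, the full RMT ramp and the plateau all follow from the single estimate (1). The local dimension stays equal to two, and no time average is taken.

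Several questions remain open.

(i) We keep the random-phase assumption. Nothing is proved here for the clean chains with power-law couplings studied numerically in [5].

(ii) The gap (10) closes at multiples of $N$, because the powers of $\det U$ are annihilated by $\mathcal A$. This is why (1) omits windows of width $2N^{1-\kappa}$ around those times. We do not treat these windows or the times $t>N^{1+\kappa}$.

(iii) The exponents are not optimized. For $t\ll N^{1-\kappa/20}$, our error is larger than the term $-2t^2/N$, which [5,7] obtain formally at much shorter times.

## Appendixes

**Appendix A: A martingale flow for the resolvent.–** Let each phase perform an independent stationary Cauchy process on the circle in the time $\frac12\ln\rho$, for $0<\rho<1$. Give it modulus $\sqrt\rho$. Then $w_a(\rho)$ is a martingale, and it jumps from $w$ to a point $w'$ of the same modulus with intensity

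$$J(dw')\,d\rho,\qquad J(dw')=\frac{d\arg w'}{2\pi|w'-w|^2}.$$

Every holomorphic function of the $w_a(\rho)$ is a martingale. Indeed, $(w'-w)^2/|w'-w|^2=-ww'/\rho$, so the compensator vanishes by Cauchy's theorem. For holomorphic $f_1,f_2$, the drift of $f_1\bar f_2$ is $\sum_a\int\Delta_af_1\,\overline{\Delta_af_2}\,J$, where $\Delta_a$ denotes the jump at site $a$.

Fix $|u|=|u'|=1$. The matrix $S=(V^{-1}-u\operatorname{diag}w(\rho))^{-1}$ is a martingale starting from $V$. At time $\rho=1-\eta$ it has the law of $S(\sqrt\rho\,u)$. Its jumps are

$$\Delta_aS=\omega\,Se_ae_a^TS,\qquad\omega=\frac{u(w'-w)}{1-u(w'-w)S_{aa}}.\tag{A1}$$

Define $S'$ and $\omega'$ in the same way with $u'$. While $|S_{aa}|,|S_{aa}'|\le\delta$, we have $|\omega|\le2|w'-w|$ and $\int\omega\bar\omega'J=u\bar u'(1+O(\delta))$. In every case $|\omega|\le C|w'-w|/\eta$.

We use two standard inequalities for purely discontinuous martingales $M$ started at zero.

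- *Freedman's inequality for $N\times N$ matrices* [19]. If the jumps have norm at most $\sigma$ and both predictable variations have norm at most $\sigma^2$, then $\sup\|M\|\le\ell^4\sigma$ outside an event of probability $2Ne^{-\ell^4}$.
- *The Rosenthal–Kunita inequality* [21]. For $p\ge2$,
$$\mathbb E|M|^p\le C_p\Big(\mathbb E\langle M\rangle^{p/2}+\mathbb E\sum|\Delta M|^p\Big).$$

*Proof of Lemma 1.* Stop the flow when one of the first two bounds in (3) fails for a pair of parameters from $\{u,u'\}$. We show that all three bounds hold with a factor $\frac12$ on their $\delta$ terms, up to and including the stopping time. Freedman's inequality is applied on each dyadic range of $\eta$. A union bound over a net of polynomial size in $(z,z')$ then proves the lemma.

*Entrywise products.* Put $\mathcal P=S\circ\bar S'$, $E=\mathcal P-\Theta$ and $\mathsf D_a=\operatorname{diag}(Se_a)$. Then

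$$\Delta_a\mathcal P=\omega\,\mathsf D_a\bar S'\mathsf D_a+\bar\omega'\,\bar{\mathsf D}_a'S\bar{\mathsf D}_a'+\omega\bar\omega'\,\mathcal Pe_ae_a^T\mathcal P .$$

By (2), we have $\sum_a|\mathsf D_a|^2\le C/\eta$, $\|\mathcal P\|\le C/\eta$ and $\|\mathcal Pe_a\|^2\le C\delta^2/\eta$. The jumps are therefore at most $C\delta^2/\eta$. The variations grow at rate at most $C\delta^2/\eta^3$, since for example

$$\sum_a\mathsf D_a\bar S'|\mathsf D_a|^2S'\bar{\mathsf D}_a\le C\delta^2\eta^{-2}\sum_a|\mathsf D_a|^2 .$$

So the martingale part of $\mathcal P$ has norm at most $C\ell^4\delta/\eta$. The same estimate applies to $S\circ S'$. This product has no drift and starts with norm at most $1$, which proves the third bound.

Let $\Pi$ project onto the constant vectors, and put $\Pi_\perp=1-\Pi$. The diagonal of (2) gives $\|E\Pi\|+\|\Pi E\|\le C\delta/\eta$.

The drift of $\mathcal P$ is $u\bar u'\,\mathcal P(1+O(\delta))\mathcal P$, while $d\Theta/d\rho=u\bar u'\Theta^2$. Also $\|\Pi_\perp\Theta\|\le|\lambda|/(1-|\lambda|)$. Hence the drift of $E_\perp=\Pi_\perp E\Pi_\perp$ has norm at most

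$$C\big(\|E_\perp\|+\|E\|^2+\delta\big).$$

Before the stopping time, $\int\|E\|^2d\rho\le C\ell^{16}\delta^2/\eta\ll\delta/\eta$. Gronwall's inequality on an interval of length at most $1$ gives $\|E\|\le C\ell^4\delta/\eta$.

*Entries.* Take $u'=u$, and put $\delta_0=\ell^{-8}\delta$ and $q_x=\sum_y|S_{xy}|^4=\|\mathcal Pe_x\|^2$. By (A1), the drift of $q_x$ is at most $C(\mathcal P^3)_{xx}+Cq_x\delta^2/\eta$. The decomposition $\mathcal P=\eta^{-1}\Pi+\Pi_\perp\Theta+E$ bounds this by

$$\frac C{N\eta^3}+C\Big(1+\frac{\ell^8\delta}\eta\Big)q_x .$$

The coefficient of $q_x$ has a bounded integral in $\rho$.

The jump of $q_x$ equals

$$4\operatorname{Re}\Big[\omega S_{xa}\sum_yS_{ay}|S_{xy}|^2\bar S_{xy}\Big]+O\big(|\omega|^2|S_{xa}|^2\delta^2/\eta\big).$$

It is at most $C\delta^3/\eta$. Using $\|S\|\le2/\eta$ and $\sum_y|S_{xy}|^6\le C\delta^4/\eta$, its variation rate is at most $C\delta^6/\eta^3$. The martingale part is therefore at most $C\ell^4\delta^3/\eta\le\delta_0^2/\eta$. Since $q_x(0)\le\varepsilon$, Gronwall's inequality gives $q_x\le C\delta_0^2/\eta$.

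Finally, $S_{xy}$ has jumps at most $C\delta^2\le\delta_0$ and variation at most $C\int\sqrt{q_xq_y}\,d\rho\le C\ell\delta_0^2$. Hence

$$|S_{xy}|\le\sqrt\varepsilon+C\ell^{9/2}\delta_0\le\delta/2 .\qquad∎$$

*Proof of Lemma 2(a).* The martingale $\operatorname{tr}G=\operatorname{tr}(V^{-1}S)-N$ has jumps

$$\omega(SV^{-1}S)_{aa}=\omega\,\partial_z(zS_{aa}).$$

By Lemma 1 and Cauchy's estimate, these are at most $C|\omega|\delta/\eta$. For $N^\nu\le N\eta\le N^\gamma$, the Rosenthal–Kunita inequality gives $\|\operatorname{tr}G\|_p\le C_p\ell^8/\eta$ for every $p$. Markov's inequality and a net show that w.o.p. $|\operatorname{tr}G|\le N^\nu/\eta$ throughout this region.

At $\eta=N^{\nu-1}$, the integral of $\operatorname{tr}Q/2\pi$ over the arc corresponding to $I$ equals $N|I|/2\pi$ plus a multiple of the increment of $\operatorname{Im}\log\det(1-zU)$. The derivative of $\log\det(1-zU)$ is $-\operatorname{tr}G/z$. Integrate it radially inwards to $\eta=N^{\gamma-1}$, along the arc, and back out. The increment is $O(\ell N^\nu)$.

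By (9), this smoothed count differs from the true count by $O(\ell N^\nu)$. Since $\nu$ is arbitrary, the claim follows. ∎

**Appendix B: Fourth moments of eigenvectors.–** We prove Lemma 2(b). Let $\Omega$ be the sum of the three pairing tensors, and put

$$\mathcal E=N\sum_ae_a^{\otimes4}-\frac N{N+2}\,\Omega .$$

This tensor is symmetric and traceless. We must bound its components $e_{ijkl}$ in the eigenbasis.

*Three contractions.* An *edge of scale $n$* is a matrix $F=G(z)/N$ or $\overline{G(z)}/N$, with $z$ deterministic and $N\eta=n$. Its eigenvalues satisfy $|F_i|\le2/n$. For edges $F^1,\dots,F^4$ define

$$Y=\sum e_{ijkl}^2F^1_iF^2_jF^3_kF^4_l,\qquad Y'=\sum e_{iikl}e_{jjkl}F^1_iF^2_jF^3_kF^4_l,\qquad Z=\sum e_{iikk}F^1_iF^2_k .$$

These are graphs with a copy of $\mathcal E$ at each vertex. In $Y'$ and $Z$, the edges $F^1,F^2$ are loops.

In the site basis, $Y$ and $Y'$ are bounded linear combinations of averages, over at most four sites, of products of four entries of $G$ or $\bar G$. The same holds for $Z$ with two entries. On the event of Lemma 1, therefore,

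$$|Y|+|Y'|+|Z|^2\le C\delta^4.\tag{B1}$$

Replacing a connecting edge by the matrix $1/N$ gives $O(1/N)$. Replacing a loop by a multiple of the identity gives zero. All quantities below are bounded by powers of $N$, so the complement of the event of Lemma 1 is negligible in every $L^p$ norm. We work on that event.

Fix $p\ge2$ and $\nu=\gamma/10$, and consider scales $N^{\nu/2}\le n\le N^\gamma$. Let $A(n)$ be the supremum of $\|Y\|_p$ and $\|Y'\|_p$ over edges of scale $n$. Let $B(n)$ be the supremum of $\|Z^2\|_p$, and put $D=A+B$. An edge of larger scale is a Poisson average of edges of scale $n$, so these functions are nonincreasing.

The letter $M$ denotes a nonnegative random variable, changing from line to line, with

$$\|M\|_p\le\ell^C\big(\varepsilon^2+D(n/2)\big).$$

We use two facts about edges.

- $|F|$ is bounded by a constant times a sum of $O(\ell)$ matrices $Q/N$ of dyadic scales at least $n$.
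- $FF'=\text{const}+n^{-1}\int F''\,d\mu$, where $F''$ runs over edges of scale $n/2$ and $\mu$ is a deterministic complex measure of bounded total variation.

The first is a pointwise inequality between functions of $\varphi$. The second is Cauchy's formula in an annulus, on whose boundary the product of two resolvent symbols has integral $O(1/\eta)$.

Let $X$ denote either of the weighted tensors

$$e_{ijkl}\,|F^1_iF^2_jF^3_kF^4_l|^{1/2}\qquad\text{or}\qquad\sum_ie_{iikl}F^1_i\,|F^3_kF^4_l|^{1/2}.$$

The first fact gives $\|X\|^2\le M$ in the Hilbert–Schmidt norm.

*Cutting edges.* For an edge $F$ and a site $a$, set $v_i=\sqrt NF_i\psi_i(a)$ and $\tilde v_i=v_i/|F_i|^{1/2}$. Write $\langle\cdot\rangle_a$ for the average over $a$. Write $X\tilde v$ for the contraction of one leg of $X$ with the vector belonging to that leg's edge. We claim that

$$\|\tilde v\|^2\le C\ell,\quad\langle\|X\tilde v\|^2\rangle_a\le\frac Mn,\quad\langle\|X\tilde v\tilde v'\|^2\rangle_a\le\frac M{n^{3/2}},\quad\langle\|X\tilde v\|^4\rangle_a\le\frac{M^2}{n^{3/2}}.\tag{B2}$$

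The first bound follows from $Q_{aa}\le2$, and the second from orthonormality.

For the other two, let $f$ be a diagonal matrix with $\operatorname{tr}f=0$ and $\operatorname{tr}|f|^2=N$. Expand $Q\circ Q'$ and use (3) together with $\Pi f=0$. This gives

$$\operatorname{tr}(QfQ'\bar f)\le CN(1+\ell^8\delta/\eta).$$

Consequently,

$$\sum_{i,j}|F_iF'_j|\,|\psi_i^Tf\psi_j|^2\le\ell^Cn^{-3/2}.$$

By duality over $f$, every matrix $H$ satisfies

$$\operatorname{Var}_a\sum_{i,j}H_{ij}\tilde v_i\tilde v_j'\le\ell^Cn^{-3/2}\|H\|_{\rm HS}^2.\tag{B3}$$

The mean $\langle X\tilde v\tilde v'\rangle_a$ closes two legs with the loop $FF'$. By the second fact above, its squared norm is at most $M/n^2$. Together with (B3), this proves the third bound in (B2). The fourth follows from the second and from (B3) applied to the quadratic form $\|X\tilde v\|^2$.

For a nonempty set $I$ of edges, let $Y^I(a)$ be the contraction obtained by replacing each edge in $I$ by its matrix $vv^T$. Define $Y'^I$ and $Z^I$ in the same way.

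In $Y^I$ or $Y'^I$, either both vertices have a contracted leg or one vertex has two. If $|I|\ge2$, both statements hold. Cauchy–Schwarz and (B2) give, for $Y$ and for $Y'$,

$$|Y^I|\le M,\qquad\langle|Y^I|^2\rangle_a\le n^{-3/2}M^2,\qquad\langle|Y^I|\rangle_a\le n^{-5/4}M\ \text{ if }|I|\ge2.\tag{B4}$$

Similarly, $|Z^I|^2\le M$ and $\langle|Z^I|^2\rangle_a\le n^{-3/2}M$.

*The flow.* Run the flow of Appendix A from scale $N^\gamma$ down to scale $n$, noting that $d\rho=-dn/N$.

In the site representation, each summand is a product of entries of $S$ and $\bar S$ times a smooth monomial in at most four phases. The monomial comes from the factors $W^{1/2}$. Its variation adds $O(1)$ to the drift per unit of $\rho$, and $O(|w'-w|/N)$ to each jump of the averaged quantity. The total effect in $L^{2p}$ is $O(N^{\gamma-1})\le C\varepsilon^2$.

Apart from this error, (A1) says that a jump at $a$ changes the edge $G/N$ by

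$$\frac\omega{uw_a}\,vv^T,$$

and changes a conjugate edge by the conjugate expression. The terms linear in the increments have no drift.

Per unit of $n$, the drift of $Y$ is therefore at most $C\sum_{|I|\ge2}\langle|Y^I|\rangle_a$. Its jumps are at most $C|w'-w|\sum_I|Y^I(a)|$. The same holds for $Y'$. Using (B1) at the initial scale, (B4), and the Rosenthal–Kunita inequality, we get

$$A(n)\le\ell^C\big[\varepsilon^2+n^{-1/(2p)}D(n/2)\big].\tag{B5}$$

The drift of $Z$ vanishes when both loops are holomorphic or both are antiholomorphic. Otherwise it is $\rho^{-1}\langle(1+O(\delta))Z^{\{1,2\}}\rangle_a$. The $O(\delta)$ part is at most $n^{-5/4}M^{1/2}$. For the main part, the definition of $\mathcal E$ gives

$$\langle Z^{\{1,2\}}\rangle_a=Y(F^1,F^1,F^2,F^2)+\frac N{N+2}\Big[Z\big((F^1)^2,(F^2)^2\big)+2Z(F^1F^2,F^1F^2)\Big].$$

The bracket is at most $n^{-2}M^{1/2}$. By (B1), $|Y|\le\ell^Cn^{-1}|Y|^{1/2}$. Integrating, and applying the Rosenthal–Kunita inequality with exponent $2p$, yields

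$$B(n)\le\ell^C\big[\varepsilon^2+A(n)+n^{-1/(2p)}D(n/2)\big].$$

Combined with (B5), this gives

$$D(n)\le\ell^C\big[\varepsilon^2+n^{-1/(2p)}D(n/2)\big].$$

Since $D\le C$, a bounded number of iterations gives $D(N^\nu)\le\ell^C\varepsilon^2$.

Finally, evaluate $Y$ on four matrices $Q/N$ of scale $N^\nu$, centred at points of an equally spaced grid of $N$ angles. All summands are nonnegative. Choosing the grid points nearest to $\varphi_i,\varphi_j,\varphi_k,\varphi_l$ gives $e_{ijkl}^2\le CN^{4\nu}Y$.

As $p$ is arbitrary, Markov's inequality and a union bound give $\max e_{ijkl}^2\le N^{5\nu}\varepsilon^2=N^{-3\gamma/2}$ w.o.p. This proves Lemma 2(b). ∎

**Appendix C: Comparison of nearby levels.–** We prove Proposition 2. Put $m=N^{\gamma/4}$ and $R=N^\nu$, with $\nu>0$ small.

*Two diffusions.* Let the phases perform stationary Brownian motion with generator $-2\pi^2\mathcal A/N$. Lift the rescaled eigenphases to an increasing sequence $x_i(s)$ with $x_{i+N}=x_i+N$. Choose the origin of the labels uniformly at random.

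Lemma 2 was deduced from bounds on resolvent expressions with polynomial Lipschitz constants. By discretizing time, w.o.p. the phases stay, for all $s\le m$, in an open set on which both parts of that lemma hold. Let $\tau_x$ be the exit time from this set.

There are no collisions before $\tau_x$. Indeed, the degenerate locus is real analytic. Along a stratum of constant multiplicities, a tangent vector must be orthogonal to $\psi_1\psi_2$ and $\psi_1^2-\psi_2^2$, where $\psi_1,\psi_2$ are degenerate eigenvectors. These two vectors are independent by Lemma 2(b). So the locus consists of rotation-invariant submanifolds of codimension at least two, which the Brownian motion avoids.

Let $c(x)=\frac\pi N\cot\frac{\pi x}N$. Second-order perturbation theory gives

$$dx_i=dM_i+\sum_{j\ne i}(1+\epsilon_{ij})\,c(x_i-x_j)\,ds,\qquad d\langle M_i,M_j\rangle=(2\delta_{ij}+\epsilon_{ij})\,ds .$$

The sum is over one period, and

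$$\epsilon_{ij}=N\sum_a\psi_i(a)^2\psi_j(a)^2-1-2\delta_{ij},\qquad|\epsilon_{ij}|\le m^{-2}.$$

We compare this with circular Dyson Brownian motion,

$$dy_i=\sqrt2\,dB_i+\sum_{j\ne i}c(y_i-y_j)\,ds .$$

This equation has a unique strong solution without collisions, and it preserves the COE [22]. Start it from an independent COE sample with a uniform origin of labels.

For $|i|<m$ and $s<\tau_x$, choose $dB=\Sigma^{-1/2}dM$, where $\Sigma=(2\delta_{ij}+\epsilon_{ij})_{|i|,|j|<m}$. Use independent Brownian motions otherwise. Then

$$\sum_{|i|<m}d\langle x_i-y_i\rangle=\|\Sigma^{1/2}-\sqrt2\|_{\rm HS}^2\,ds\le ds .$$

The COE also satisfies Lemma 2(a). Every second point of the union of two independent COE spectra forms a spectrum of the circular unitary ensemble [23]. The count of the latter in an arc is a sum of independent Bernoulli variables with variance $O(\ell)$. Thus the centred COE count $\mathsf X$ satisfies $\mathbb Ee^{\pm\mathsf X/2}\le N^C$.

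Smooth linear statistics of $y$ have polynomially bounded Itô coefficients, so this rigidity holds w.o.p. for all $s\le m$. Hence there is a stopping time $\tau\le m\wedge\tau_x$, equal to $m$ w.o.p., before which both $x$ and $y$ satisfy

$$|x_i-x_j-(i-j)|\le R\qquad\text{for }|i-j|\le2m^2.\tag{C1}$$

Chaining (C1) gives $|x_i-x_j|\ge|i-j|/2$ whenever $|i-j|\ge4R$, and likewise for $y$.

*Small gaps.* Let $a_i=x_{i+1}-x_i$ and $b_i=y_{i+1}-y_i$. Apply Itô's formula to

$$\Phi=-\sum_{i\ne j}(1-|x_i-x_j|)_+^3,$$

with distances taken on the circle. We have $|\Phi|\le CNR$ and $|\partial_i\Phi|\le CR$. For $0<x_i-x_j\le1$, we also have $\partial_i\Phi-\partial_j\Phi\ge12-CR(x_i-x_j)$.

After symmetrizing in $i,j$, the drift of $\Phi$ is at least $\sum_i1/a_i-CNR^2\ell$, with the sum over one period. The same argument applies to $y$. Stop each process at its own exit time and use the uniform choice of origin. For every $i$ this gives

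$$\mathbb E\int_0^\tau\Big(\frac1{a_i}+\frac1{b_i}\Big)ds\le CmR^2\ell .\tag{C2}$$

*Contraction.* Let $\omega_i=(1-|i|/m)_+$. Define $u_i=x_i-y_i-\bar u$, where $\bar u$ is chosen so that the numbers $v_i=\omega_iu_i$ sum to zero. By (C1), $|u_i|\le2R$ for $|i|\le m^2$.

The function $\Psi=\sum\omega_iu_i^2$ is at most $CmR^2$. Its drift is at most

$$1+2\sum_iv_i\sum_{j\ne i}\big[c(x_i-x_j)-c(y_i-y_j)+\epsilon_{ij}c(x_i-x_j)\big].$$

We bound the contributions in turn.

The terms containing $\epsilon_{ij}$ total at most $CRm^{-2}\sum_{|i|\le m}(\ell+R/a_i+R/a_{i-1})$.

For $m^2<|j|\le N/2$, we can subtract the value at $i=0$, because $\sum v_i=0$. These terms total at most $C\,Rm\cdot m\sum_{j>m^2}j^{-2}\le CR$.

For $|i|,|j|\le m^2$, replace $c(x)$ by $1/x$, at total cost $O(1)$. For $i>j$ write $a=x_i-x_j$ and $b=y_i-y_j$. The pair contributes twice the quantity

$$(v_i-v_j)\Big(\frac1a-\frac1b\Big)=-\omega_i\frac{(a-b)^2}{ab}+(\omega_i-\omega_j)u_j\Big(\frac1a-\frac1b\Big).$$

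The first term is nonpositive. For $i-j>4R$, the second is at most $CR^2|\omega_i-\omega_j|/(i-j)^2$, and these bounds sum to $CR^2\ell$. The pairs with $i-j\le4R$ contribute at most $CR^3m^{-1}\sum_{|j|\le2m}(1/a_j+1/b_j)$.

Integrate up to $\tau$, use (C2), and keep only nearest neighbours in the nonpositive term. Since $a_i,b_i\le2R$, we obtain

$$\mathbb E\int_0^\tau\sum_{|i|\le m/2}(a_i-b_i)^2\,ds\le mR^8 .$$

So the average of $|a_i-b_i|$ over the ensemble, over $s\le m$ and over $|i|\le m/2$ is at most $CR^4m^{-1/2}$.

Finally, set $H_i(x)=\sum_{j\in\mathbb Z}f(x_i-x_j)$. By stationarity and the uniform origin, $N\,\mathbb EH_i(x(s))$ equals the RPM expectation in Proposition 2 for every $i$ and $s$. The same holds for $y$ and the COE. Before $\tau$,

$$|H_i(x)-H_i(y)|\le CN^{2b}\sum_{|k-i|\le2N^b}|a_k-b_k| .$$

Average over $|i|\le m/4$ and $s\le m$. The two expectations of $H_i$ then differ by at most

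$$CN^{3b}R^4m^{-1/2}=CR^4N^{-2b}\le N^{-b},$$

provided $\nu<b/4$. ∎
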